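# Divide-and-Conquer Cox Regression by Simple Averaging: Subsets of Size of Order $p+\log n_0$ Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how finely a sample of $n_0$ subjects with $p$ covariates can be divided if a Cox model is to be fitted by averaging one estimate from each subset. The answer is that subsets of size $n$ of order $p+\log n_0$ are necessary and sufficient for every coefficient to be estimated at the rate $n_0^{-1/2}$. When $n/(p+\log n_0)\to\infty$, the average also attains full-sample efficiency, so the number of subsets may be as large as $e^{o(n)}$. The result rests on a new estimator that has variance of order $1/n$ in every direction and exponentially small bias, even when $p$ is a small fixed fraction of $n$. No estimator has a bias of smaller exponential order. The covariates may be time-dependent, and their law is unknown apart from sub-Gaussian tails and a nonsingular information matrix. Without any division of the data, the estimator gives root-$n$ estimation of each coefficient in the proportional regime, with no sparsity or normality assumption. The same construction applies to logistic regression.

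*Key words:* Bias correction; Cox proportional hazards model; divide-and-conquer; high-dimensional inference; polarization.

## 1. Introduction

The simplest way to fit a Cox model (Cox, 1972) to a massive dataset is to split the $n_0$ subjects into $K$ subsets of size $n$, fit each subset, and average the results. The subsets never communicate with one another, and each reports only $p$ numbers. However, averaging reduces variance and leaves bias untouched. The bias of a subset estimator is typically of order $1/n$ for fixed $p$, and it does not vanish at all when $p$ is proportional to $n$. It therefore limits how small the subsets can be.

This limit appears throughout the divide-and-conquer (DAC) literature. Averages of M-estimators require $K$ of order at most $n$, and a subsampling correction raises this to a higher power of $n$ (Zhang, Duchi and Wainwright, 2013). Rosenblatt and Nadler (2016) showed that such averages lose accuracy when $p$ is proportional to $n$. With $s$ nonzero coefficients, the guarantees for averaged debiased LASSO estimators require $K\lesssim n/(s^2\log p)$ (Lee and others, 2017; Battey and others, 2018). Other methods communicate more. The $\mathrm{DAC}_{\mathrm{lin}}$ algorithm of Wang and others (2018) circulates a pilot estimate and collects $p\times p$ information matrices, and its theory covers fixed $p$ and $K=o(n)$. Bayle, Fan and Lou (2023) use repeated rounds, and Montagnani, Coolen and Jonker (2026) use Taylor expansions of the local likelihoods.

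The problem is thus closely tied to bias correction in high dimension. The jackknife permits $p=o(n^{2/3})$ for Z-estimators (Lin and others, 2024), and iterated bootstrap corrections permit $p\le n^\alpha$ with $\alpha<1$ (Koltchinskii, 2022). Expansions estimated by U-statistics (Robins and others, 2008; Liu and others, 2017; Zhou, Li and Zhang, 2021) can come within logarithmic factors of $n$ for suitable functionals. The theory for $p$ proportional to $n$ has been developed mainly for Gaussian covariates (Sur and Candès, 2019; Zhang, Zhou and Ye, 2022). Randomized debiasing removes bias exactly, but it needs an unbounded sample (Blanchet and Glynn, 2015).

In this paper we show that the true limit for averaging is $n\asymp p+\log n_0$. We construct an algorithm, $\mathrm{DAC}_{\mathrm{pol}}$, whose subset estimator has a tuning order $J$ and bias $O(e^{-cJ})$. Its variance is $O(1/n)$ in every direction as long as $p+J$ is at most a small multiple of $n$. Estimating the terms of an expansion by U-statistics is an established idea. The new element is a variance bound that stays geometric up to order $J\asymp n$. We obtain it by replacing the sampling noise with complex Gaussian noise, using the isometry of Bargmann (1961). Complex noise was used to remove measurement error bias by Stefanski (1989). To our knowledge, root-$n$ estimation of a Cox or logistic coefficient with $p$ proportional to $n$ has not been available under a tail condition on the design alone, even for $K=1$.

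Section 2 describes the algorithm and its properties. Section 3 gives the matching lower bound, and Section 4 treats logistic regression. Section 5 contains some discussion. All proofs are in the Appendix.

## 2. Methods

### 2.1 Notation and Settings

Subject $i$ has follow-up time $X_i\le\tau$, event indicator $\Delta_i$ and covariate process $Z_i(t)\in\mathbb R^p$. Put $N_i(t)=\Delta_iI(X_i\le t)$ and $Y_i(t)=I(X_i\ge t)$. The $n_0=nK$ subjects are independent and identically distributed, and $\Omega_1,\dots,\Omega_K$ are disjoint index sets of size $n$. Time integrals are over $[0,\tau]$ unless limits are shown, and $\|\cdot\|$ is the Euclidean or operator norm. Define

$$
s_r(t)=E\{Y(t)e^{\beta_0^{\mathsf T}Z(t)}Z(t)^{\otimes r}\},\qquad V=s_2-s_1^{\otimes2}/s_0,\qquad \mathbb A=\int V\,d\Lambda_0 .
$$

For a constant $\kappa\ge1$, let $\mathcal P(\kappa)$ be the set of laws that satisfy the following conditions.

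**(C1)** The covariate process is adapted and left-continuous, and $M_i(t)=N_i(t)-\int_0^tY_ie^{\beta_0^{\mathsf T}Z_i}d\Lambda_0$ is a martingale. The function $\Lambda_0$ is continuous, $\Lambda_0(\tau)\le\kappa$ and $\|\beta_0\|\le\kappa$.

**(C2)** $E\{Y(t)e^{v^{\mathsf T}Z(t)}\}\le\kappa e^{\kappa\|v\|^2}$ for all $v\in\mathbb R^p$ and $t\le\tau$.

**(C3)** $P(X\ge\tau)\ge1/\kappa$, and the smallest eigenvalue of $\mathbb A$ is at least $1/\kappa$.

Condition (C1) is the Cox model with independent censoring. Condition (C2) holds for centered sub-Gaussian covariates, which may be discrete and dependent. We do not assume that $\beta_0$ or $\mathbb A^{-1}$ is sparse. The efficient score is $U_i=\int(Z_i-s_1/s_0)\,dM_i$, and its covariance is $\mathbb A$.

Positive constants $c$ and $C$ depend only on $\kappa$ and may change from line to line. Condition (C2) bounds $s_0$, $\|s_1\|$ and $\|s_2\|$. Since $(EY)^2\le s_0\,E(Ye^{-\beta_0^{\mathsf T}Z})$, there are also constants with $0<s_-\le s_0(t)\le s_+$. Hence, for every weight function $w$ with values in $[1/s_+,1/s_-]$, the matrix

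$$
H_w=\int w\,s_0V\,d\Lambda_0
$$

has its eigenvalues in a fixed interval $[h_-,h_+]\subset(0,\infty)$. We put $\gamma=1/h_+$.

### 2.2 The $\mathrm{DAC}_{\mathrm{pol}}$ Algorithm

Fix an integer $J\ge1$, and let

$$
\varepsilon=\{(p+J)/n\}^{1/2},\qquad n_1=2\lceil\varepsilon n\rceil,\qquad m=\lfloor(n-2n_1)/J\rfloor .
$$

Each subset is divided into two pilot sets of size $n_1$ and $J$ groups $I_1,\dots,I_J$ of size $m$. The groups may be much smaller than $p$. Steps (i)–(iii) are carried out separately within each subset $\Omega_k$.

**Step (i).** Divide the first pilot set into disjoint pairs. If one member of a pair fails at a time $t$ while the other is at risk, let $Q$ be the covariate of the former minus that of the latter at time $t$. Otherwise let $Q=0$. Compute the pairwise partial likelihood estimator (see Zeng and others, 2024)

$$
\theta=\operatorname*{argmin}_{\|\beta\|\le\kappa}\sum_{\text{pairs}}\log(1+e^{-\beta^{\mathsf T}Q}).
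$$

On the second pilot set, average $Y_i(t)e^{\theta^{\mathsf T}Z_i(t)}$, clip the result to $[s_-,s_+]$, and call its reciprocal $w(t)$.

**Step (ii).** For each group $l$, form

$$
\psi_l(\beta)=\frac1{m(m-1)}\sum_{i\ne j\in I_l}\int w\,(Z_i-Z_j)\,Y_je^{\beta^{\mathsf T}Z_j}\,dN_i,\qquad f_l(b)=b+\gamma\psi_l(\theta+b).
$$

**Step (iii).** For nonempty $S\subset\{1,\dots,J\}$, in order of increasing size, define

$$
b_S=\sum_{l\in S}\ \sum_{\pi}D^{|\pi|}f_l(0)[\,b_B:B\in\pi\,]. \tag{1}
$$

Here $\pi$ ranges over the partitions of $S\setminus\{l\}$, and $D^jf$ is the $j$th derivative of $f$, viewed as a multilinear form. The empty partition contributes $f_l(0)$. Set

$$
\widehat b=\sum_{S\ne\emptyset}\frac{(J-|S|)!}{J!}\,b_S,\qquad \widehat\beta_k=\theta+\widehat b. \tag{2}
$$

**Step (iv).** Report the average $\overline\beta=K^{-1}\sum_{k=1}^K\widehat\beta_k$.

The reasoning behind these steps is as follows. Given the pilot, $\beta_0-\theta$ is a fixed point of $F=Ef_l$. It equals the value at $u=1$ of the power series that solves $b=uF(b)$. The first $J$ terms of this series form a polynomial of degree $J$ in $F$, and (2) is the polar form of that polynomial evaluated at $f_1,\dots,f_J$. No group occurs twice in any product, so the polynomial is estimated without bias.

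The sum over partitions need not be enumerated. Each $f_l$ is the identity plus a sum of fixed vectors multiplied by exponentials $e^{b^{\mathsf T}z}$. An exponential enters (1) through $e_S(z)=\sum_\pi\prod_{B\in\pi}z^{\mathsf T}b_B$, where $\pi$ ranges over the partitions of $S$. These quantities satisfy

$$
e_\emptyset(z)=1,\qquad e_S(z)=\sum_{B\subset S,\ \min S\in B}(z^{\mathsf T}b_B)\,e_{S\setminus B}(z).
$$

This subset recursion, which resembles color coding (Alon, Yuster and Zwick, 1995), completes step (iii) in $O(3^Jn^2p)$ operations.

**Theorem 1.** *There are constants $c_0,c_1,C>0$, depending only on $\kappa$, with the following property. If $p+J\le c_0n$, then for every law in $\mathcal P(\kappa)$ and every unit vector $a$,*

$$
\|E\widehat\beta_k-\beta_0\|\le Ce^{-c_1J}, \tag{3}
$$

$$
E\Big\{a^{\mathsf T}\Big(\widehat\beta_k-\beta_0-\frac1n\sum_{i\in\Omega_k}\mathbb A^{-1}U_i\Big)\Big\}^2\le\frac Cn\Big(\frac{p+J}n\Big)^{1/2}+Ce^{-2c_1J}. \tag{4}
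$$

If $p\le c_0n/2$, we may take $J$ proportional to $n$. The bias is then $O(e^{-cn})$, and the variance of every contrast is $O(1/n)$. For averaging, a logarithmic order is enough.

**Theorem 2.** *Let $J=\lceil c_1^{-1}\log n_0\rceil$. There is a constant $C_0$, depending only on $\kappa$, such that if $n\ge C_0(p+\log n_0)$, then for every law in $\mathcal P(\kappa)$ and every unit vector $a$,*

$$
n_0\,E\Big\{a^{\mathsf T}\Big(\overline\beta-\beta_0-\frac1{n_0}\sum_{i=1}^{n_0}\mathbb A^{-1}U_i\Big)\Big\}^2\le C\Big(\frac{p+\log n_0}{n}\Big)^{1/2}. \tag{5}
$$

*In particular, $E\{a^{\mathsf T}(\overline\beta-\beta_0)\}^2\le C/n_0$ and $E\|\overline\beta-\beta_0\|^2\le Cp/n_0$. Along any sequence with $(p+\log n_0)/n\to0$,*

$$
\frac{n_0^{1/2}\,a^{\mathsf T}(\overline\beta-\beta_0)}{(a^{\mathsf T}\mathbb A^{-1}a)^{1/2}}\xrightarrow{D}\mathcal N(0,1).
$$

The linear term in (5) is that of the full-sample maximum partial likelihood estimator for fixed $p$ (Andersen and Gill, 1982). With this choice of $J$, the cost of step (iii) is polynomial in $n_0$. The case $K=1$ is included.

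### 2.3 Standard Errors and Variable Selection

The subset estimates also supply standard errors and a selection rule. Let

$$
\widehat{\mathrm{se}}^{\,2}=\frac1{K(K-1)}\sum_{k=1}^K(a^{\mathsf T}\widehat\beta_k-a^{\mathsf T}\overline\beta)^2 .
$$

For selection, divide the $K$ estimates into $G\le K$ batches, each of size at least $\lfloor K/G\rfloor$. Take the coordinatewise median of the batch means. Let $\widehat{\mathcal A}$ contain the coordinates whose median exceeds $t_0=C_1(G/n_0)^{1/2}$ in absolute value, where $C_1$ is a large constant. Write $\mathcal A$ for the support of $\beta_0$.

**Corollary 1.** *Assume the conditions of Theorem 2.*

*(a) If $(p+\log n_0)/n\to0$ and $K\to\infty$, then $a^{\mathsf T}(\overline\beta-\beta_0)/\widehat{\mathrm{se}}\xrightarrow{D}\mathcal N(0,1)$.*

*(b) If $\min_{j\in\mathcal A}|\beta_{0j}|>2t_0$, then $P(\widehat{\mathcal A}=\mathcal A)\ge1-pe^{-G/8}$.*

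*(c) Suppose that the condition in (b) holds, that $pe^{-G/8}\to0$ and that $(p+\log n_0)/n\to0$. Let $\widehat{\mathbb A}$ be a symmetric matrix, independent of the subset estimates, with $\|\widehat{\mathbb A}-\mathbb A\|\to0$ in probability. Let $\widehat\beta$ minimize $(\overline\beta-\beta)^{\mathsf T}\widehat{\mathbb A}(\overline\beta-\beta)$ over vectors supported on $\widehat{\mathcal A}$. Then, for unit vectors $a\in\mathbb R^{\mathcal A}$,*

$$
n_0^{1/2}a^{\mathsf T}(\widehat\beta_{\mathcal A}-\beta_{0\mathcal A})\big/(a^{\mathsf T}\mathbb A_{\mathcal A\mathcal A}^{-1}a)^{1/2}\xrightarrow{D}\mathcal N(0,1).
$$

Part (c) is the oracle property for the least squares approximation of Wang and Leng (2007). For fixed $p$, the observed information of one held-out subset can serve as $\widehat{\mathbb A}$. With $G$ of order $\log p$, part (b) detects coefficients of order $(\log p/n_0)^{1/2}$, which may be far too small to be seen in any single subset.

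## 3. The Limits of Simple Averaging

Neither term in $p+\log n_0$ can be removed by a different choice of subset estimator.

**Theorem 3.** *There are absolute constants $\kappa_0,c>0$ such that the following holds for all $\kappa\ge\kappa_0$, $p\ge2$ and $n,K\ge1$. Let $T_k$ be any integrable statistic computed from subset $k$, possibly with independent randomization, and let $\overline T=K^{-1}\sum_kT_k$. Then*

$$
\sup_{\mathcal P(\kappa)}|E\overline T-\beta_{01}|\ge\tfrac12\,6^{-n}, \tag{6}
$$

$$
\sup_{\mathcal P(\kappa)}E(\overline T-\beta_{01})^2\ge\frac c{n_0}\min\Big(\frac pn,\ n\Big). \tag{7}
$$

Suppose that an average has worst-case mean squared error $O(1/n_0)$ as $n_0\to\infty$. Then (6) forces $n\gtrsim\log n_0$. In particular $n\to\infty$, so (7) forces $n\gtrsim p$. Together with Theorem 2, this shows that the smallest admissible subset size is of order $p+\log n_0$. With $K=1$, inequality (6) also shows that the exponential order of the bias in Theorem 1 is optimal.

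## 4. Application to Logistic Regression

Let $y\in\{-1,1\}$ satisfy $P(y\mid Z)=(1+e^{-y\beta_0^{\mathsf T}Z})^{-1}$. Assume that $\|\beta_0\|\le\kappa$, that $Ee^{v^{\mathsf T}Z}\le\kappa e^{\kappa\|v\|^2}$ for all $v$, and that $EZ^{\otimes2}$ has smallest eigenvalue at least $1/\kappa$. In step (i), use $Q=yZ$ for single subjects. In step (ii), use

$$
\psi_l(\beta)=\frac1m\sum_{i\in I_l}w(Z_i)\,y_iZ_i\,e^{-y_i\beta^{\mathsf T}Z_i/2},\qquad w(z)=\frac1{2\cosh(\theta^{\mathsf T}z/2)},
$$

with a sufficiently small constant $\gamma>0$. Unlike the logistic score, this function has no poles at complex values of $\beta$.

**Theorem 4.** *Theorems 1 and 2 and Corollary 1 hold for this procedure, with $U=yZ/(1+e^{y\beta_0^{\mathsf T}Z})$ and $\mathbb A=EU^{\otimes2}$.*

## 5. Discussions

Polynomial restrictions on the number of subsets come from the estimators that are usually averaged. Averaging itself can tolerate exponentially many subsets. For the rate $n_0^{-1/2}$, each subset needs only a constant number of subjects per covariate, plus a logarithmic number in total.

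The results have several limitations. The algorithm uses the bound $\kappa$, and we have not optimized the constants or carried out a numerical study. Although step (iii) takes polynomial time, the exponent depends on $\kappa$, and we do not claim that it is faster than $\mathrm{DAC}_{\mathrm{lin}}$. Standardized indicators of very rare conditions satisfy (C2) only with a large $\kappa$. When $p/n$ tends to a positive constant, we prove the rate $n_0^{-1/2}$ but no limit law. Finally, Theorem 3 concerns averages, and does not rule out procedures that combine richer messages in other ways.

## 6. Appendix

### 6.1 Nearly Unbiased Estimation of a Fixed Point

The main argument does not depend on the Cox model.

**Proposition 1.** *Let $f_1,\dots,f_J$ be independent and identically distributed holomorphic maps from $\{b\in\mathbb C^p:\|b\|<3\}$ to $\mathbb C^p$ that are real on real arguments. Put $F=Ef_l$ and $\xi_l=f_l-F$. Suppose that, for $\|b\|<3$ and all unit vectors $v\in\mathbb C^p$,*

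$$
\|F(b)\|\le L,\qquad E|v^{\mathsf T}\xi_l(b)|^2\le\sigma^2 .
$$

*Let $\nu=\sigma^2/J$, fix $\delta\in(0,1/4]$, and define $\widehat b$ by (1) and (2). There are $r,c,C>0$, depending only on $L$ and $\delta$, such that the following hold for every real unit vector $a$ whenever $\nu(p+J)\le c$.*

*(a) $E(a^{\mathsf T}\widehat b)^2\le C^J$.*

*(b) Suppose that $F(b_*)=b_*$ for a real vector $b_*$ with $\|b_*\|\le r$ and $\|DF(b_*)\|\le1-4\delta$. Then $\|E\widehat b-b_*\|\le C(1+\delta)^{-J}$, and*

$$
\widehat b-E\widehat b=\{I-DF(b_*)\}^{-1}\frac1J\sum_{l=1}^J\xi_l(b_*)+R,\qquad E(a^{\mathsf T}R)^2\le C\nu\{\nu(p+J)+(1+\delta)^{-2J}\}.
$$

*Proof.* Write $\|\xi\|_\infty=\sup_{\|b\|\le1}\|\xi(b)\|$. By Cauchy's formula, the Taylor coefficients of $\xi_l$ are square integrable, and expectations commute with taking Taylor coefficients.

*Step 1: the polar form.* The equation $b=uf(b)$ has a unique formal solution $\sum_{j\ge1}q_j(f)u^j$. The coefficient $q_j(f)$ is a polynomial in the Taylor coefficients of $f$ of order less than $j$. It is homogeneous of degree $j$, because multiplying $f$ by a scalar rescales $u$. Let $\Gamma(f)=\sum_{j=1}^Jq_j(f)$.

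Consider the formal solution of $b=\sum_lu_lf_l(b)$, which is $\sum_jq_j(\sum_lu_lf_l)$. By the chain rule, its coefficients of the monomials $\prod_{l\in S}u_l$ satisfy (1). Thus $b_S$ is $|S|!$ times the symmetric multilinear form of $q_{|S|}$, evaluated at $(f_l)_{l\in S}$.

It follows from (2) that $\widehat b$ is symmetric in $f_1,\dots,f_J$, is affine in each of them, and equals $\Gamma(f)$ when all of them equal $f$. Expanding around $F$ gives symmetric $d$-linear forms $t_d$ such that

$$
\widehat b=\Gamma(F)+\sum_{d=1}^J\sum_{|S|=d}t_d[\xi_l:l\in S],\qquad
\Gamma(F+\xi)=\Gamma(F)+\sum_{d=1}^J\binom Jdt_d[\xi,\dots,\xi]. \tag{8}
$$

The $\xi_l$ are independent and centered. Hence $E\widehat b=\Gamma(F)$, and terms indexed by different sets $S$ are uncorrelated. The variance of $a^{\mathsf T}\widehat b$ is therefore $\sum_dV_d$, where

$$
V_d=\binom JdE(a^{\mathsf T}t_d[\xi_1,\dots,\xi_d])^2 .
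$$

*Step 2: bounds on $\Gamma$.* Put $r_1=\min\{1/2,\delta/(2L)\}$ and $r=\delta r_1/6$. Define

$$
B=\sup_{\|\xi\|_\infty\le r}\|\Gamma(F+\xi)\|,
$$

where the supremum is over holomorphic maps $\xi$. Fix such a $\xi$ and let $f=F+\xi$.

On the ball of radius $1/2$, we have $\|f\|\le L+1$ and, by Cauchy's estimate, $\|Df\|\le2(L+1)$. For $|u|\le u_0=1/\{4(L+1)\}$, the map $uf$ is therefore a contraction of this ball. Its fixed point is a uniform limit of iterates, so it is holomorphic in $u$, with Taylor coefficients $q_j(f)$. Cauchy's estimate gives $\|q_j(f)\|\le u_0^{-j}$, and hence

$$
B\le2u_0^{-J}. \tag{9}
$$

Now assume the conditions of (b). Cauchy's estimate shows that $DF$ is $L$-Lipschitz on the unit ball. For $\|b\|\le r_1$ we thus have $\|DF(b)\|\le1-3\delta$ and $\|D\xi(b)\|\le2r\le\delta$. Also $\|F(0)\|\le2\|b_*\|$, so $\|f(0)\|\le3r$.

For $|u|\le1+\delta$, the map $uf$ is consequently $(1-\delta)$-Lipschitz on the ball of radius $r_1$. It maps this ball into itself, because $6r+(1-\delta)r_1=r_1$. Denote its fixed point by $b_f(u)$. The same argument as before gives $\|q_j(f)\|\le(1+\delta)^{-j}$, so

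$$
B\le1/\delta,\qquad\|\Gamma(f)-b_f(1)\|\le(1+\delta)^{-J}/\delta. \tag{10}
$$

Since $b_F(1)=b_*$, this proves the bias bound in (b).

*Step 3: the variance of each degree.* Let $\chi_1,\dots,\chi_N$ be a real orthonormal basis of the span, in $L^2$, of the Taylor coefficients of $\xi_1$ of order less than $J$. Put $\phi_\alpha=E(\chi_\alpha\xi_1)$, and put $\phi_z=\sum_\alpha z_\alpha\phi_\alpha$ for $z\in\mathbb C^N$. Bessel's inequality gives

$$
\sum_\alpha|v^{\mathsf T}\phi_\alpha(b)|^2\le\sigma^2\|v\|^2\qquad(\|b\|<3). \tag{11}
$$

In particular, $\|\phi_h\|_\infty\le\sigma$ for every unit vector $h$.

The maps $\xi_1$ and $\sum_\alpha\chi_\alpha\phi_\alpha$ have the same Taylor coefficients of order less than $J$, and $t_d$ depends only on those coefficients. Define the symmetric array

$$
\mathcal M_{\alpha_1\dots\alpha_d}=\binom Jda^{\mathsf T}t_d[\phi_{\alpha_1},\dots,\phi_{\alpha_d}],
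$$

and let $\|\mathcal M\|_2^2$ be the sum of its squared entries. Independence and orthonormality give

$$
V_d=\|\mathcal M\|_2^2\Big/\binom Jd .
$$

By (8), $\Phi(z)=\sum\mathcal M_{\alpha_1\dots\alpha_d}z_{\alpha_1}\cdots z_{\alpha_d}$ is the part of degree $d$ of the polynomial $z\mapsto a^{\mathsf T}\Gamma(F+\phi_z)$.

Let $W$ have independent standard complex Gaussian coordinates. Distinct monomials in $W$ are orthogonal, and $E|W_1|^{2j}=j!$. A homogeneous polynomial of degree $j$ in $W$ therefore has second absolute moment equal to $j!$ times the squared norm of its symmetric coefficient array. Applying this to the partial derivatives of $\Phi$ yields

$$
E\|\nabla\Phi(W)\|^2=d\cdot d!\,\|\mathcal M\|_2^2. \tag{12}
$$

We next bound the left side of (12). Fix $z$ and a unit vector $h$ in $\mathbb C^N$. The polynomial

$$
(x_1,x_2)\mapsto a^{\mathsf T}\Gamma(F+x_1\phi_z+x_2\phi_h)
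$$

is bounded by $B$ when $|x_1|\le r/(2\|\phi_z\|_\infty)$ and $|x_2|\le r/(2\sigma)$. Its coefficient of $x_1^{d-1}x_2$ is $h^{\mathsf T}\nabla\Phi(z)$. Cauchy's estimate, followed by maximization over $h$, gives

$$
\|\nabla\Phi(z)\|\le B(2/r)^d\sigma\|\phi_z\|_\infty^{d-1}. \tag{13}
$$

It remains to bound the moments of $\|\phi_W\|_\infty$. The function $g(b,v)=v^{\mathsf T}\phi_W(b)$ is holomorphic on the open ball $\mathcal B$ of radius $3$ in $\mathbb C^{2p}$. If $\|b\|\le1$ and $\|v\|\le1$, then $\mathcal B$ contains the unit ball centered at $(b,v)$. The ratio of their volumes is $3^{4p}$. For every integer $j\ge1$, the function $|g|^{2j}$ is subharmonic, so

$$
\|\phi_W\|_\infty^{2j}\le\frac{3^{4p}}{\operatorname{vol}\mathcal B}\int_{\mathcal B}|g|^{2j}.
$$

At each point of $\mathcal B$, $g$ is a circular complex Gaussian variable, with variance at most $9\sigma^2$ by (11). Thus $E\|\phi_W\|_\infty^{2j}\le3^{4p}j!\,(9\sigma^2)^j$. Taking $j=p+J$ and using Lyapunov's inequality, we obtain

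$$
E\|\phi_W\|_\infty^{2(d-1)}\le\{729(p+J)\sigma^2\}^{d-1}. \tag{14}
$$

Combine (12)–(14) with the inequality

$$
d!\binom Jd=J(J-1)\cdots(J-d+1)\ge(J!)^{d/J}\ge(J/e)^d .
$$

The result is

$$
V_d\le B^2\,\frac{4e\nu}{r^2}\Big\{\frac{2916\,e\,\nu(p+J)}{r^2}\Big\}^{d-1},\qquad1\le d\le J. \tag{15}
$$

*Step 4: conclusion.* Choose $c$ so that the expression in braces in (15) is at most $1/2$. Then (9) and (15) prove (a). Under the conditions of (b), inequalities (10) and (15) give $\sum_{d\ge2}V_d\le C\nu^2(p+J)$.

To identify the part of degree one, consider the linear functional

$$
\lambda(\xi)=a^{\mathsf T}\big[Jt_1[\xi]-\{I-DF(b_*)\}^{-1}\xi(b_*)\big].
$$

By (8) and implicit differentiation, $\lambda(\xi)$ is the derivative at $x=0$ of the holomorphic function $x\mapsto a^{\mathsf T}\{\Gamma(F+x\xi)-b_{F+x\xi}(1)\}$. Thus (10) and Cauchy's estimate give $|\lambda(\xi)|\le C(1+\delta)^{-J}\|\xi\|_\infty$.

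For every real random variable $\chi$ with $E\chi^2=1$, we have $\|E(\chi\xi_1)\|_\infty\le\sigma$. Hence

$$
|E\{\chi\lambda(\xi_1)\}|=|\lambda(E(\chi\xi_1))|\le C\sigma(1+\delta)^{-J}.
$$

Maximizing over $\chi$ shows that $E\lambda(\xi_1)^2\le C\sigma^2(1+\delta)^{-2J}$. Finally, $a^{\mathsf T}R$ is the sum of $J^{-1}\sum_l\lambda(\xi_l)$ and the terms of degree at least two in (8). This proves (b). ∎

### 6.2 The Pilot Estimates

Write $\eta_i=\beta_0^{\mathsf T}Z_i$ and $\omega=ws_0-1$. By Hölder's inequality, (C2) bounds the expectation of $Y(t)|v^{\mathsf T}Z(t)|^je^{|\beta^{\mathsf T}Z(t)|}$ for fixed $j$ and bounded $\|v\|$ and $\|\beta\|$. We use this fact repeatedly.

**Lemma 1.** *For every $x>0$,*

$$
P\big[\|\theta-\beta_0\|>C\{(p+x)/n_1\}^{1/2}\big]\le2e^{-x}.
$$

*Moreover, $E\|\theta-\beta_0\|^2\le Cp/n_1$ and $E\int\omega^2d\Lambda_0\le Cp/n_1$.*

*Proof.* Let $\widetilde Z=Z_1-Z_2$. By (C1), for integrable $g$ with $g(0)=0$,

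$$
Eg(Q)=2\int E\{Y_1Y_2e^{\eta_1}g(\widetilde Z)\}\,d\Lambda_0 .
$$

Consequently $Ee^{v^{\mathsf T}Q}\le Ce^{C\|v\|^2}$, so $Q$ is sub-Gaussian.

Let $\mathcal L(\beta)=E\log(1+e^{-\beta^{\mathsf T}Q})$. Its gradient at $\beta_0$ is

$$
-2\int E\Big(Y_1Y_2\widetilde Z\,\frac{e^{\eta_1+\eta_2}}{e^{\eta_1}+e^{\eta_2}}\Big)d\Lambda_0,
$$

which is zero by symmetry. Put $\ell(x)=e^x/(1+e^x)^2$. For $\|\beta\|\le\kappa$ and a unit vector $v$, the Cauchy–Schwarz inequality gives

$$
\Big[\int E\{Y_1Y_2e^{\eta_1+\eta_2}(v^{\mathsf T}\widetilde Z)^2\}d\Lambda_0\Big]^2\le\frac{v^{\mathsf T}\nabla^2\mathcal L(\beta)v}2\int E\Big\{\frac{Y_1Y_2e^{\eta_1+2\eta_2}(v^{\mathsf T}\widetilde Z)^2}{\ell(\beta^{\mathsf T}\widetilde Z)}\Big\}d\Lambda_0 .
$$

The integral on the left equals $2\int s_0\,v^{\mathsf T}Vv\,d\Lambda_0\ge2s_-/\kappa$. The integral on the right is bounded, because $1/\ell(x)\le4e^{|x|}$. Thus $\mathcal L(\beta)-\mathcal L(\beta_0)\ge c\|\beta-\beta_0\|^2$ whenever $\|\beta\|\le\kappa$.

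Let $\widehat{\mathcal L}$ be the empirical version of $\mathcal L$. The loss is $1$-Lipschitz in $\beta^{\mathsf T}Q$, so the increments of $\widehat{\mathcal L}-\mathcal L$ have sub-Gaussian norm at most $C\|\beta-\beta'\|/n_1^{1/2}$. For a process with such increments, Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) shows that its oscillation on a Euclidean ball of radius $\rho$ is at most $C\rho\{(p+x)/n_1\}^{1/2}$, with probability at least $1-2e^{-x}$.

Take $\rho$ to be a large multiple of $\{(p+x)/n_1\}^{1/2}$. On this event, $\widehat{\mathcal L}(\beta)>\widehat{\mathcal L}(\beta_0)$ for every feasible $\beta$ at distance $\rho$ from $\beta_0$. Convexity then gives $\|\theta-\beta_0\|<\rho$. Integrating the tail gives the bound on $E\|\theta-\beta_0\|^2$.

Given $\theta$, the average that defines $1/w(t)$ has variance at most $C/n_1$, and its mean is within $C\|\theta-\beta_0\|$ of $s_0(t)$. Clipping does not increase its error, and $|\omega|\le|1/w-s_0|/s_-$. The last claim follows. ∎

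### 6.3 Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorem 1.* We take $c_0$ small, so that $\varepsilon$ is small, $m\ge n/(2J)\ge2$ and $n-Jm\le C\varepsilon n$. Condition on the two pilot sets. The function $\psi_l$ is a U-statistic with kernel

$$
h_{12}(\beta)=\int w\,(Z_1-Z_2)Y_2e^{\beta^{\mathsf T}Z_2}dN_1,
$$

which is entire in $\beta$. Since $N_1$ jumps at most once, for complex $\beta$ with $\|\beta\|\le\kappa+3$ and complex unit vectors $v$,

$$
E|v^{\mathsf T}h_{12}(\beta)|^2=\int w^2E\{Y_1Y_2e^{\eta_1}|v^{\mathsf T}\widetilde Z|^2e^{2(\operatorname{Re}\beta)^{\mathsf T}Z_2}\}\,d\Lambda_0\le C.
$$

The maps $f_l$ therefore satisfy the assumptions of Proposition 1, with a constant $L$ and $\sigma^2=C/m$. Thus $\nu\le C/n$ and $\nu(p+J)\le C\varepsilon^2$.

The mean of the kernel is

$$
\Psi(\beta)=\int w\,E\{Y_1Y_2(Z_1-Z_2)e^{\eta_1+\beta^{\mathsf T}Z_2}\}\,d\Lambda_0 .
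$$

Symmetry gives $\Psi(\beta_0)=0$, and differentiation gives $D\Psi(\beta_0)=-H_w$. Hence $b_*=\beta_0-\theta$ is a fixed point of $F$, and $DF(b_*)=I-\gamma H_w$. This matrix has norm at most $1-4\delta$ with $\delta=h_-/(4h_+)$.

Let $\mathcal E$ be the event $\|\theta-\beta_0\|\le r$. We have $p/n_1\le\varepsilon$ and $n_1\ge J/\varepsilon$. For small $c_0$, Lemma 1 therefore gives

$$
P(\mathcal E^c)\le2e^{-cn_1}\le2e^{-cJ/\varepsilon}.
$$

Proposition 1(a) applies for every value of the pilot. After reducing $c_0$ again, it yields

$$
E\big[\{1+(a^{\mathsf T}(\widehat\beta_k-\beta_0))^2\}\,I(\mathcal E^c)\big]\le Ce^{-2J}. \tag{16}
$$

On $\mathcal E$, Proposition 1(b) bounds the conditional bias by $Ce^{-c_1J}$, where $c_1=\log(1+\delta)<1$. Together with (16), this proves (3).

On $\mathcal E$, Proposition 1(b) also gives

$$
\widehat\beta_k-\beta_0=H_w^{-1}\frac1J\sum_{l=1}^J\psi_l(\beta_0)+R_1,
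$$

where the conditional second moment of $a^{\mathsf T}R_1$ is at most $C\varepsilon^2/n+Ce^{-2c_1J}$. We now modify the leading term in three stages.

First, the two first-order Hoeffding projections of $h_{12}(\beta_0)$, evaluated at subject $i$, sum to

$$
\int w(s_0Z_i-s_1)\,dN_i+\int w(s_1-s_0Z_i)Y_ie^{\eta_i}d\Lambda_0=\int(1+\omega)(Z_i-s_1/s_0)\,dM_i=:U_{i,w}.
$$

Replacing each $\psi_l(\beta_0)$ by $m^{-1}\sum_{i\in I_l}U_{i,w}$ therefore changes any unit contrast by at most $C/(Jm^2)\le C\varepsilon^2/n$ in mean square.

Second, we have $\|H_w-\mathbb A\|^2\le C\int\omega^2d\Lambda_0$. For unit vectors $v$, the martingale isometry gives

$$
E\{v^{\mathsf T}(U_{i,w}-U_i)\}^2=\int\omega^2\,v^{\mathsf T}Vv\,d\Lambda_0\le C\int\omega^2d\Lambda_0 .
$$

Replacing $H_w^{-1}U_{i,w}$ by $\mathbb A^{-1}U_i$ thus costs at most $Cn^{-1}\int\omega^2d\Lambda_0$ in mean square. By Lemma 1, the expectation of this bound over the pilot is at most $C\varepsilon/n$. The resulting average over the $Jm$ grouped subjects is independent of the pilot, so (16) also controls its contribution on $\mathcal E^c$.

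Third, replacing this average by the average over all of $\Omega_k$ costs

$$
\{(Jm)^{-1}-n^{-1}\}\,a^{\mathsf T}\mathbb A^{-1}a\le C\varepsilon/n
$$

in mean square. Adding the errors proves (4). ∎

*Proof of Theorem 2.* For large $C_0$, the condition $p+J\le c_0n$ holds. The remainders in (4) are independent across subsets, and their common mean is bounded by (3). Any unit contrast of their average therefore has second moment at most $C\varepsilon/n_0+Ce^{-2c_1J}$. Since $e^{-2c_1J}\le n_0^{-2}\le\varepsilon/n_0$, this proves (5).

The variable $a^{\mathsf T}\mathbb A^{-1}U_i$ has variance bounded above and away from zero. Its fourth moment is bounded by (C1) and (C2). The risk bounds follow, and Lyapunov's theorem gives the limit law. ∎

*Proof of Corollary 1.* (a) By (4), $n^{1/2}a^{\mathsf T}(\widehat\beta_k-\beta_0)$ is the sum of two terms. The first is centered, with variance $a^{\mathsf T}\mathbb A^{-1}a$ and bounded fourth moment. The second tends to zero in mean square. The sample standard deviation is a seminorm, so $n_0\widehat{\mathrm{se}}^{\,2}/(a^{\mathsf T}\mathbb A^{-1}a)\to1$ in probability.

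(b) By (3) and (4), each coordinate of a batch mean has mean squared error at most $CG/n_0$. For large $C_1$, its error exceeds $t_0$ with probability at most $1/4$. By Hoeffding's inequality, the error of the median exceeds $t_0$ with probability at most $e^{-G/8}$. A union bound over the coordinates proves the claim.

(c) On the event $\widehat{\mathcal A}=\mathcal A$, the normal equations give

$$
a^{\mathsf T}(\widehat\beta_{\mathcal A}-\beta_{0\mathcal A})=\widehat a^{\mathsf T}(\overline\beta-\beta_0),\qquad \widehat a=\widehat{\mathbb A}_{\cdot\mathcal A}\widehat{\mathbb A}_{\mathcal A\mathcal A}^{-1}a .
$$

Let $a_*=\mathbb A_{\cdot\mathcal A}\mathbb A_{\mathcal A\mathcal A}^{-1}a$. Then $\|\widehat a-a_*\|\to0$ in probability. Conditioning on $\widehat{\mathbb A}$ and applying Theorem 2 shows that $(\widehat a-a_*)^{\mathsf T}(\overline\beta-\beta_0)=o_p(n_0^{-1/2})$. The result follows because $a_*^{\mathsf T}\mathbb A^{-1}a_*=a^{\mathsf T}\mathbb A_{\mathcal A\mathcal A}^{-1}a$. ∎

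### 6.4 Proof of Theorem 3

We use time-independent covariates, with censoring only at $\tau=1$.

*Proof of (6).* Let the first covariate be Bernoulli with mean $x\in[1/3,2/3]$, and let the others be independent random signs. Take $\Lambda_0(t)=t$, $\beta_{01}\in\{0,1\}$, and all other coefficients equal to zero. These laws belong to $\mathcal P(\kappa_0)$ for an absolute constant $\kappa_0$.

Condition on the first covariates in each subset. This shows that

$$
g(x)=E_{x,1}\overline T-E_{x,0}\overline T-1
$$

is a polynomial in $x$ of degree at most $n$, where the second subscript is the value of $\beta_{01}$. At $x=0$, only the configuration in which all first covariates vanish contributes. Its conditional law does not depend on $\beta_{01}$, so $g(0)=-1$.

If every bias is at most $\rho$, then $|g|\le2\rho$ on $[1/3,2/3]$. Outside an interval, a polynomial of degree at most $n$ that is bounded by one on the interval is dominated in absolute value by the rescaled Chebyshev polynomial. Hence $1\le2\rho(3+\sqrt8)^n\le2\rho\,6^n$.

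*Proof of (7).* We use a mixture in the spirit of Cai and Guo (2017). Let $d=p-1$, $\alpha\in(0,1]$ and $v\in\{\pm d^{-1/2}\}^d$. Under $P_v$, take an independent random sign $u$ and $\zeta\sim\mathcal N(0,I_d)$. Put $Z=(u,\zeta+\alpha uv)$, and let the hazard be $e^{\alpha v^{\mathsf T}\zeta}$. This is a Cox model with $\beta_0=(-\alpha^2,\alpha v)$.

The outcome $O=(X,\Delta)$ is independent of $u$, and its law does not depend on $v$. Under $P_0$, let $O$ have this same law and be independent of $Z=(u,\zeta)$. This is a Cox model with $\beta_0=0$.

All these laws belong to $\mathcal P(\kappa_0)$ for an absolute $\kappa_0$. To check (C3) under $P_v$, use the coordinates $(u,\zeta)$, which are related to $Z$ by a linear map with bounded condition number. The variable $u$ and the part of $\zeta$ orthogonal to $v$ are independent of $(v^{\mathsf T}\zeta,O)$. The risk-weighted density of $v^{\mathsf T}\zeta$ among subjects at risk is bounded below on $[-1,1]$.

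Put $f(O\mid\eta)=\exp(\Delta\eta-Xe^\eta)$. Let $\bar f(O)$ be its average over $\eta\sim\mathcal N(0,\alpha^2)$, which is bounded below. Let $g_v$ be the inner product of $v$ with the last $d$ covariates. The likelihood ratio of $P_v$ to $P_0$ is

$$
L_v=e^{\alpha ug_v-\alpha^2/2}\,f(O\mid\alpha g_v-\alpha^2u)\big/\bar f(O).
$$

Since $|f(O\mid\eta)-f(O\mid0)|\le2|\eta|e^{2|\eta|}$, we have $|L_v-1|\le C\alpha e^{C|g_v|}$. Hence $E_0(L_v-1)^2\le C\alpha^2$. Also $E_0(L_v\mid u,O)=1$, because $(u,O)$ has the same law under both measures.

Under $P_0$, the pair $(g_v,g_{v'})$ is standard bivariate normal with correlation $t=v^{\mathsf T}v'$, and it is independent of $(u,O)$. Expanding in Hermite polynomials gives numbers $a_j\ge0$ with $\sum_ja_j\le C\alpha^2$ such that

$$
0\le E_0(L_vL_{v'})=1+\sum_{j\ge1}a_jt^j\le\exp(a_1t+C\alpha^2t^2).
$$

For independent uniform $v$ and $v'$, the variable $t$ is an average of $d$ random signs. Thus $Ee^{xt}\le e^{x^2/(2d)}$ for all $x$, and $Ee^{xt^2}\le(1-2x/d)^{-1/2}$ for $0\le x<d/2$. Choose $\alpha^2=\min(c\,d^{1/2}/n,1)$ with $c$ small. The Cauchy–Schwarz inequality then gives $E\{E_0(L_vL_{v'})\}^n\le2$. That is, the uniform mixture of the laws $P_v^{\otimes n}$ has $\chi^2$-divergence at most one from $P_0^{\otimes n}$.

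Consequently, the mean of $T_k$ under this mixture differs from its mean under $P_0$ by at most $\mathrm{sd}_0(T_k)$. Let $\rho^2$ denote the left side of (7). The values of $\beta_{01}$ under $P_v$ and $P_0$ differ by $\alpha^2$, so averaging over $k$ gives

$$
\alpha^2\le2\rho+\frac1K\sum_k\mathrm{sd}_0(T_k)\le2\rho+K^{1/2}\mathrm{sd}_0(\overline T)\le3K^{1/2}\rho .
$$

Therefore $\rho^2\ge\alpha^4/(9K)$, which proves (7). ∎

### 6.5 Proof of Theorem 4

The vector $Q=yZ$ is sub-Gaussian, and the population logistic loss has zero gradient at $\beta_0$. The Cauchy–Schwarz argument in Lemma 1 bounds its Hessian below on $\|\beta\|\le\kappa$. The bounds for $\theta$ in that lemma therefore remain valid.

Let $w_0(z)=1/\{2\cosh(\beta_0^{\mathsf T}z/2)\}$, so that $P(y\mid Z)=w_0(Z)e^{y\beta_0^{\mathsf T}Z/2}$. Summing over $y$ shows that the mean $\Psi$ of $\psi_l$ satisfies

$$
\Psi(\beta_0)=0,\qquad D\Psi(\beta_0)=-H_w,\qquad H_w=E\{w(Z)w_0(Z)Z^{\otimes2}\}.
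$$

The same Cauchy–Schwarz argument places the eigenvalues of $H_w$ in a fixed interval $[h_-,h_+]\subset(0,\infty)$, and we take $\gamma=1/h_+$. Sub-Gaussianity gives the assumptions of Proposition 1 with $\sigma^2=C/m$.

When $w=w_0$, the summand of $\psi_l(\beta_0)$ is $U_i$, and $H_w=\mathbb A$. In general $|w(z)-w_0(z)|\le|(\theta-\beta_0)^{\mathsf T}z|$. Hence $\|H_w-\mathbb A\|\le C\|\theta-\beta_0\|$, and each unit contrast of the summand differs from that of $U_i$ by at most $C\|\theta-\beta_0\|$ in $L^2$. The proofs in Section 6.3 now apply with $\|\theta-\beta_0\|^2$ in place of $\int\omega^2d\Lambda_0$, and the Hoeffding projection is not needed. ∎
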